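# HIGHER ORDER ANTITHETIC COUPLING OF DIFFUSIONS ON THE TORUS AND MARKOV CHAINS ON THE CUBE

Claude

*Autonomous unpublished manuscript*

Higher order scrambled digital nets integrate a function of mixed smoothness $\alpha$ over the unit cube with a root mean square error (RMSE) of order $N^{-\alpha-1/2+\varepsilon}$. We obtain this rate for distributions that are reached by simulating a Markov process. The estimator is the plain average over $N$ coupled copies, each of which has exactly the law of the process. The coupling is explicit and uses only the current states. It does not depend on the dynamics, the integrand or $\alpha$.

For a smooth, time-homogeneous, uniformly elliptic diffusion on the torus, the stationary mean is estimated at this rate after a burn-in of order $\log N$. For a smooth positive initial density and suitably coupled starting points, the rate holds uniformly over all times. For Markov chains on the cube whose marginal densities are bounded above and below, it holds when the one-step integrands have mixed smoothness $\alpha$, and the number of steps enters only through the sum of their squared norms. For smooth mean field systems on the torus, started in the same way as the diffusions, propagation of chaos on bounded time intervals is faster than every power of $N$.

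The exponent $\alpha+1/2$ is optimal. For Brownian motion on the line, in contrast, no coupling has an order above one. Our bounds count paths and not arithmetic operations.

*MSC2020 subject classifications.* Primary 65C05; secondary 65C30, 65C35, 65C40, 65D32.

*Key words and phrases.* Antithetic variates, randomized quasi-Monte Carlo, coupling, matrix concentration, propagation of chaos.

## 1. Introduction.

Let $X$ be a Markov process and let $X_1,\dots,X_N$ be copies of it. The average

$$\widehat I_T(f)=\frac1N\sum_{i=1}^N f(X_i(T))$$

is unbiased for $\mathbb E f(X(T))$, however the copies depend on each other. Independent copies give an RMSE of order $N^{-1/2}$. We ask how much can be gained by choosing the dependence well.

For one uniform draw from $[0,1]^s$, the answer is known. Owen's scrambled nets [17] give the order $N^{-3/2+\varepsilon}$ for smooth integrands. Dick [8] combined scrambling with digit interlacing and reached $N^{-\alpha-1/2+\varepsilon}$ for integrands of smoothness $\alpha$ in each variable. By Bahvalov's argument [1], this exponent is optimal. Later work removed the dependence on the dimension for weighted classes [10]. It also removed the need to know $\alpha$, by using unequal weights [24] or medians [18].

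These results assume that the problem has already been written as an integral over the cube. In statistics, the distribution is often available only through a Gibbs sampler, a Langevin diffusion or a dynamic model. A chain with $T$ steps and $d$ uniform inputs per step does give an integral, but it has dimension $Td$, and the bound of [8] deteriorates quickly with $T$. For a diffusion, the dimension is infinite.

Much less is known in this setting. Markov chain quasi-Monte Carlo is consistent under suitable conditions [3]. Array-RQMC [12] runs $N$ copies together and assigns their inputs according to their current states. A variance bound of order $N^{-3/2}$ is proved there for certain one-dimensional chains. Sequential quasi-Monte Carlo [9] has a mean square error $o(N^{-1})$ in general dimension. Antithetic couplings of several samplers are studied in [6, 15]. Error bounds for lattice rules that are uniform in the time step appear in [16] for a constant diffusion coefficient. Cubature on Wiener space [11, 14] can reach high order, but it uses weighted deterministic paths, which are not copies of the process.

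We know of no earlier coupling of exact copies with an order above one for general smooth diffusions. The same is true for chains, if the bound is to be uniform in the number of steps and the update is not assumed to contract. We construct couplings of arbitrarily high order for both, on the torus and the cube respectively.

### 1.1. *The algorithm.*

The bound in [8] rests on two properties of the gain coefficients: they vanish on a large space of functions, and they are of Monte Carlo size elsewhere. We impose the same two properties on the *noise* that drives the copies.

Let $a=(a_1,\dots,a_n)^\top$ be a Lipschitz map on the state space with $|a(x)|^2\le K$, and let $V$ be the span of its components. For states $\mathbf x=(x_1,\dots,x_N)$, let $A$ be the $N\times n$ matrix with rows $a(x_i)^\top$, and let $\lambda(\mathbf x)$ be the smallest eigenvalue of $A^\top A$. If $\lambda(\mathbf x)\ge4K$, define the matrix $Q$ and the vector $w$ by

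$$Q=I-A(A^\top A)^{-1}A^\top,\qquad \sum_{j=1}^NQ_{ij}^2w_j=1\quad(1\le i\le N).\tag{1.1}$$

Put $\vartheta=\frac\pi2\min\{1,(\lambda(\mathbf x)/(4K)-1)_+\}$ and

$$\Gamma(\mathbf x)=\sin^2\!\vartheta\;Q\operatorname{diag}(w)Q+\cos^2\!\vartheta\;I.\tag{1.2}$$

The first term is omitted if $\lambda(\mathbf x)<4K$. Then $\Gamma(\mathbf x)$ is a correlation matrix.

For a diffusion, we drive the $N$ copies by Brownian motions whose instantaneous correlation matrix is $\Gamma$, evaluated at the current states. The space $V$ consists of trigonometric polynomials.

For a Markov chain, we hold the states fixed at each step and run auxiliary Brownian motions on spheres, coupled in the same way. Their final heights are uniformly distributed and serve as the inputs for that step.

### 1.2. *Examples.*

The main results are Theorem 9 for diffusions, Theorem 12 for chains and Theorem 14 for mean field systems. We illustrate each of them.

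EXAMPLE 1. Let $H$ be smooth on the torus $\mathbb T^s=\mathbb R^s/\mathbb Z^s$. Start $N$ coupled copies of $dX=-\nabla H(X)\,dt+\sqrt2\,dB$ at one point. For every $\alpha>0$ and every periodic $f$ of mixed smoothness $\alpha$, the average $\widehat I_T(f)$ estimates $\int fe^{-H}/\int e^{-H}$ with an RMSE of order

$$N^{-\alpha-1/2}(\log N)^{\alpha(s+1)},$$

provided $T\ge C\log N$ with $C=C(\alpha,H)$. Neither the normalizing constant nor a transport map is needed.

EXAMPLE 2. Consider the systematic scan Gibbs sampler for a positive $C^\infty$ density on $[0,1]^s$, with conditional distributions sampled by inversion. For $f\in C^\infty$ and any starting point, the coupled estimator has variance $\mathcal O(N^{-r})$ for every $r$, uniformly in the number of sweeps.

EXAMPLE 3. Consider $N$ diffusing particles on $\mathbb T^s$ with smooth coefficients, a smooth mean field interaction and a smooth positive initial density. With independent noise, the classical bound on their mean square distance from the limiting processes has order $N^{-1}$ [22]. With coupled noise and coupled starting points, this distance is $\mathcal O(N^{-r})$ for every $r$ on bounded time intervals.

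Several ingredients come from earlier work. Samplers coupled through state dependent correlations are the subject of [15]. Moving randomly in the kernel of linear constraints is the principle of the cube method [7] and of sub-isotropic rounding [2]. The completion (1.1) of a projection to a correlation matrix is from [19]. Lieb's theorem [13] was applied to matrix concentration by Tropp [23], and matrix concentration to the stability of least squares in [5].

The difficulty here is that $A^\top A$ must remain well conditioned under dynamics that are themselves defined through $A^\top A$. Proposition 5 resolves this. It shows that a matrix Laplace transform inequality is preserved by *every* adapted correlation matrix of norm at most 2, with no loss over time.

Section 2 constructs the coupling and proves this proposition. Section 3 derives the error bounds, and Section 4 discusses their scope. Two analytic lemmas are proved in the Appendices.

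## 2. Background and notation.

Throughout, $N\ge6$. The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line. A quantity is *negligible* if it is $\mathcal O(N^{-r})$ for every $r$. We write $\preceq$ for the positive semidefinite order, $\mu(f)$ for $\int f\,d\mu$, and $\|Z\|_{\rm rms}$ for $(\mathbb E|Z|^2)^{1/2}$. Smooth means $C^\infty$.

### 2.1. *Function spaces.*

For $\mathbf k\in\mathbb Z^p$, let $\rho(\mathbf k)=\prod_j(1+|k_j|)$. On the torus we use the norm

$$\|f\|_\alpha^2=\sum_{\mathbf k}\rho(\mathbf k)^{2\alpha}|\widehat f(\mathbf k)|^2,\qquad\alpha\ge0.$$

On the cube $[0,1]^p$, put $e_{\mathbf k}(y)=e^{\mathrm i\pi\mathbf k\cdot y}$ and

$$\|g\|_{\alpha,\square}^2=\inf\Big\{\sum_{\mathbf k}\rho(\mathbf k)^{2\alpha}|c_{\mathbf k}|^2:\ g=\sum_{\mathbf k}c_{\mathbf k}e_{\mathbf k}\ \text{in }L_2([0,1]^p)\Big\}.$$

The functions $e_{\mathbf k}$ have period 2, so no boundary condition is imposed. For integer $\alpha$, this norm is equivalent to the usual norm built from the square integrable mixed derivatives of order at most $\alpha$ in each variable. To see this, apply a bounded one-dimensional extension operator in each coordinate.

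### 2.2. *Diffusions.*

Consider the equation

$$dX=b(t,X)\,dt+\sigma(X)\,dB\tag{2.1}$$

in $\mathbb R^q$, driven by a Brownian motion $B$ in $\mathbb R^D$. We assume that $b$, $\sigma$ and all their space derivatives are bounded and continuous. Diffusions on the torus correspond to periodic coefficients. Let $\mu_t$ be the law of $X(t)$.

If the process stays in a closed set $E$, then $a$ need only be given on $E$, and supremum norms are taken over $E$. Indeed, $a$ has a Lipschitz extension, which can be projected onto the ball of radius $\sqrt K$.

Let $f$ be bounded with bounded derivatives of all orders, written $f\in C_b^\infty$. Fix $T$ and put

$$\phi_t(x)=\mathbb E[f(X(T))\mid X(t)=x],\qquad h_{t,\nu}=(\sigma^\top\nabla\phi_t)_\nu\quad(1\le\nu\le D).$$

The function $\phi$ is a classical solution of the backward equation, and $\|\phi_t\|_{C^\ell}\le C_{\ell,T}\|f\|_{C^\ell}$. No ellipticity is needed for this; see [21], Chapter 3. Itô's formula gives

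$$d\phi_t(X(t))=\sum_{\nu=1}^Dh_{t,\nu}(X(t))\,dB^\nu(t).\tag{2.2}$$

We call continuous martingales $B_1,\dots,B_N$ in $\mathbb R^D$, started at zero, an *admissible noise* if

$$d\langle B_i^\nu,B_j^{\nu'}\rangle=1_{\nu=\nu'}\,\Gamma_{ij}(t)\,dt,$$

where $\Gamma(t)$ is progressively measurable, has unit diagonal and satisfies $0\preceq\Gamma(t)\preceq2I$. By Lévy's theorem, each $B_i$ is then a Brownian motion for the common filtration. So the solution $X_i$ of (2.1) driven by $B_i$, with initial law $\mu_0$, is an exact copy of $X$.

### 2.3. *The coupling.*

LEMMA 1. *The matrix* (1.2) *is well defined, has unit diagonal and satisfies $0\preceq\Gamma(\mathbf x)\preceq2I$. It equals $\Sigma(\mathbf x)\Sigma(\mathbf x)^\top$ for a bounded Lipschitz map $\Sigma$. If $\lambda(\mathbf x)\ge8K$, then $\Gamma(\mathbf x)$ annihilates $(v(x_i))_{i\le N}$ for every $v\in V$.*

PROOF. Suppose that $\lambda(\mathbf x)\ge4K$ and let $P=I-Q$. This is an orthogonal projection, so

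$$\sum_jP_{ij}^2=P_{ii}=a(x_i)^\top(A^\top A)^{-1}a(x_i)\le\tfrac14.$$

The system for $w$ can be written as

$$w_i=\frac{1-\sum_jP_{ij}^2w_j}{1-2P_{ii}}.$$

The right-hand side is a contraction of $\mathbb R^N$ in the maximum norm, with constant at most $1/2$. It maps $[0,2]^N$ into $[1,2]^N$. Hence the system is nonsingular and $w\in[1,2]^N$. Therefore $Q\operatorname{diag}(w)Q$ has unit diagonal and lies between $0$ and $2Q$.

Take $\Sigma=(\sin\vartheta\,Q\operatorname{diag}(w)^{1/2},\ \cos\vartheta\,I)$, a matrix of size $N\times2N$. The matrices $A$ with rows of length at most $\sqrt K$ form a compact convex set, on which $\vartheta$ is Lipschitz. Near the part where $\lambda\ge4K$, the matrix $Q\operatorname{diag}(w)^{1/2}$ is a smooth function of $A$. On the rest, $\sin\vartheta=0$. Thus $\Sigma$ is Lipschitz in $A$, and hence in $\mathbf x$.

Finally, if $\lambda\ge8K$, then $\cos\vartheta=0$, and the last assertion follows from $QA=0$. $\square$

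Let $W$ be a $2N\times D$ array of independent Brownian motions, independent of the starting points, and write $\mathbf X=(X_1,\dots,X_N)$. The *coupled copies* of (2.1) are defined by

$$dX_i=b(t,X_i)\,dt+\sigma(X_i)\,dB_i,\qquad dB_i^\nu=\sum_{j=1}^{2N}\Sigma_{ij}(\mathbf X)\,dW_j^\nu.\tag{2.3}$$

The coefficients are Lipschitz, so there is a unique strong solution. Its noise is admissible.

### 2.4. *Subindependence.*

For real symmetric positive definite matrices of equal size, put

$$\Psi(F_1,\dots,F_N)=\operatorname{tr}\exp\Big(\frac12\sum_{i=1}^N\log F_i\Big).$$

DEFINITION 2. Random points $X_1,\dots,X_N$ are *subindependent with marginal $\mu$* if each has law $\mu$ and

$$\mathbb E\,\Psi(F(X_1),\dots,F(X_N))\le\operatorname{tr}\big(\mu(F)^{N/2}\big)\tag{2.4}$$

for every Borel function $F$ with positive definite values, of any size, such that $F$ and $F^{-1}$ are bounded.

The right-hand side is the bound that [23] obtains for $N/2$ independent points. For scalar $F$ and jointly Gaussian points, inequalities of this kind are studied in [4].

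We use Lieb's theorem ([13], Theorem 6): *for symmetric $H$, the map $F\mapsto\operatorname{tr}\exp(H+\log F)$ is concave on positive definite matrices.*

LEMMA 3. *Let $F_i$ be positive definite and $G_i$ symmetric. Let $\mathcal H$ be the Hessian at zero of*

$$(t_1,\dots,t_N)\mapsto\Psi(F_1+t_1G_1,\dots,F_N+t_NG_N).$$

*If $\Gamma$ has unit diagonal and $0\preceq\Gamma\preceq2I$, then $\sum_{i,j}\Gamma_{ij}\mathcal H_{ij}\le0$. In particular, $\Psi$ is concave in each argument.*

PROOF. Let $Y=\frac12\sum_i\log F_i$, and let $L_i'$ and $L_i''$ be the first two derivatives of $\log(F_i+tG_i)$ at $t=0$. Let $\mathfrak q$ be the Hessian form of $\operatorname{tr}\exp$ at $Y$. It is positive semidefinite, because $\operatorname{tr}\exp$ is convex. The chain rule gives

$$\mathcal H_{ij}=\tfrac14\mathfrak q(L_i',L_j')+\tfrac12\,1_{i=j}\operatorname{tr}(e^YL_i'').$$

The matrix $(\mathfrak q(L_i',L_j'))_{i,j}$ is positive semidefinite. Using $\Gamma\preceq2I$ in the first term and $\Gamma_{ii}=1$ in the second, we obtain

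$$\sum_{i,j}\Gamma_{ij}\mathcal H_{ij}\le\frac12\sum_i\big[\mathfrak q(L_i',L_i')+\operatorname{tr}(e^YL_i'')\big].$$

The $i$th bracket is the second derivative at zero of

$$t\mapsto\operatorname{tr}\exp\big(Y-\log F_i+\log(F_i+tG_i)\big).$$

It is nonpositive by Lieb's theorem. For the last assertion, take $\Gamma=I$ and only one $G_i$ nonzero. $\square$

LEMMA 4. *Let $X_1,\dots,X_N$ be subindependent with marginal $\mu$.*

(i) *If $Y_1,\dots,Y_N$ are i.i.d. and independent of the $X_i$, then the pairs $(X_i,Y_i)$ are subindependent. In particular, i.i.d. points are subindependent.*

(ii) *The images of the $X_i$ under a Borel map are subindependent.*

(iii) *For $f\in L_2(\mu)$, we have $\operatorname{Var}[N^{-1}\sum_if(X_i)]\le2N^{-1}\operatorname{Var}_\mu f$.*

PROOF. For (i), integrate out the $Y_i$ one at a time, using Jensen's inequality and the separate concavity of $\Psi$. Then apply (2.4). The statement about i.i.d. points is the case where all $X_i$ equal one constant. Part (ii) is immediate.

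For (iii), let $f$ be real and bounded with $\mu(f)=0$. The choice $F=e^{2\theta f}$ gives

$$\mathbb E\,e^{\theta\sum_if(X_i)}\le\mu(e^{2\theta f})^{N/2}.$$

Compare the terms of order $\theta^2$, and extend to $L_2(\mu)$ by density. $\square$

PROPOSITION 5. *Let $X_1,\dots,X_N$ solve* (2.1) *with any admissible noise. If they are subindependent with marginal $\mu_0$ at time zero, then they are subindependent with marginal $\mu_T$ at every time $T$.*

PROOF. First let $F\in C_b^\infty$ with $cI\preceq F\preceq CI$. Define $\phi_t$ and $h_{t,\nu}$ entrywise from the terminal function $F$. Then $cI\preceq\phi_t\preceq CI$. By (2.2) and Itô's formula, the bounded process

$$\Psi\big(\phi_t(X_1(t)),\dots,\phi_t(X_N(t))\big)$$

has drift $\frac12\sum_\nu\sum_{i,j}\Gamma_{ij}(t)\mathcal H_{ij}^\nu$. Here $\mathcal H^\nu$ is the Hessian of Lemma 3 for $G_i=h_{t,\nu}(X_i(t))$. The drift is nonpositive, so the process is a supermartingale. Hence

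$$\mathbb E\,\Psi\big((F(X_i(T)))_i\big)\le\mathbb E\,\Psi\big((\phi_0(X_i(0)))_i\big)\le\operatorname{tr}\big(\mu_0(\phi_0)^{N/2}\big)=\operatorname{tr}\big(\mu_T(F)^{N/2}\big).$$

A Borel function with values in the convex set $\{cI\preceq F\preceq CI\}$ is a $\mu_T$-almost everywhere limit of $C_b^\infty$ functions with values in that set. Each $X_i(T)$ has law $\mu_T$, so dominated convergence completes the proof. $\square$

## 3. Variance of the estimator.

### 3.1. *A general bound.*

We first show that the noise is orthogonal to $V$ with high probability. The constants in this subsection do not depend on the dimension.

LEMMA 6. *Let $\mathbf X$ be subindependent with marginal $\mu$, and suppose that $\mu(aa^\top)\succeq\kappa I$. Then*

$$\mathbb P[\lambda(\mathbf X)<9K]\le\delta(\kappa):=100\,n\exp\Big(-\frac{\kappa N}{4K}\Big).$$

PROOF. Take $F=\exp(-aa^\top/K)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mu(F)\preceq(1-\kappa/(2K))I$. Thus (2.4) gives

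$$\mathbb E\operatorname{tr}\exp\big(-A^\top A/(2K)\big)\le n\,e^{-\kappa N/(4K)}.$$

If $\lambda(\mathbf X)<9K$, the trace exceeds $e^{-9/2}>1/100$. Apply Markov's inequality. $\square$

In all our applications $n\le K\le CN/(\log N)^2$. Then $\delta(\kappa)$ is negligible for each fixed $\kappa>0$.

THEOREM 7. *Let the coupled copies* (2.3) *start from subindependent points. Let $\kappa_t$ be the smallest eigenvalue of $\mu_t(aa^\top)$. Then, for $f\in C_b^\infty$,*

$$\mathbb E\big|\widehat I_T(f)-\widehat I_0(\phi_0)\big|^2\le\frac4N\int_0^T\sum_{\nu=1}^D\inf_{v\in V}\Big(\|h_{t,\nu}-v\|_{L_2(\mu_t)}^2+\delta(\kappa_t)\|v\|_\infty^2\Big)\,dt.$$

PROOF. Write $\mathbf h=(h_{t,\nu}(X_i(t)))_i$ and $\mathbf v=(v(X_i(t)))_i$. By (2.2) and the Itô isometry, the left-hand side equals

$$\frac1{N^2}\int_0^T\sum_\nu\mathbb E\big[\mathbf h^\top\Gamma(\mathbf X(t))\,\mathbf h\big]\,dt.$$

Lemma 1 gives

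$$\mathbf h^\top\Gamma\mathbf h\le2(\mathbf h-\mathbf v)^\top\Gamma(\mathbf h-\mathbf v)+2\mathbf v^\top\Gamma\mathbf v\le4|\mathbf h-\mathbf v|^2+4N\|v\|_\infty^2\,1_{\lambda(\mathbf X(t))<8K}.$$

Take expectations and use Proposition 5 and Lemma 6. $\square$

The same proof applies to complex $f$, with complex coefficients allowed in $v$.

### 3.2. *Convergence rate for diffusions.*

On $\mathbb T^s$, put $R=\max\{1,N/(\log N)^{s+1}\}$. Let $V$ consist of the real trigonometric polynomials whose frequencies satisfy $\rho(\mathbf k)\le R$, and let $a$ be the orthonormal basis of sines and cosines. Then $|a|^2=n$, and we take

$$K=n\le2^sR(1+\log R)^{s-1}\le CN/(\log N)^2.$$

This coupling depends only on $N$ and $s$.

In this subsection, $b$ and $\sigma$ are smooth and independent of time, and $\sigma\sigma^\top$ is positive definite everywhere. We use two classical facts about such diffusions. The semigroup $P_t$ has a smooth positive kernel for $t>0$, and there is a unique invariant law $\mu_\infty$, which has a smooth positive density. The following lemma is proved in Appendix A.

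LEMMA 8. *Let $\alpha\ge0$. Multiplication by a smooth function is bounded for $\|\cdot\|_\alpha$. For smooth $f$, the functions $f_t=P_tf-\mu_\infty(f)$ satisfy*

$$\sup_{t\ge0}\|f_t\|_\alpha^2+\int_0^\infty\|\nabla f_t\|_\alpha^2\,dt\le C\|f\|_\alpha^2,$$

*and $\|f_t\|_{C^\ell}\le C_\ell e^{-ct}\|f\|_0$ for $t\ge2$ and every $\ell$.*

Suppose that $\mu_0$ has a smooth positive density $p_0$. Take $N$ independent draws from $\mu_0$, and run the coupled copies of $dX=\nabla\log p_0(X)\,dt+\sqrt2\,dB$ for time $(\log N)^2$. We call the result *prepared starting points* for $\mu_0$. This diffusion preserves $\mu_0$, so Proposition 5 shows that the prepared points are subindependent with marginal $\mu_0$.

THEOREM 9. *Consider the coupled copies of a smooth, time-homogeneous, uniformly elliptic diffusion on $\mathbb T^s$. Let $\alpha>0$ and*

$$\gamma_N=N^{-\alpha-1/2}(\log N)^{\alpha(s+1)}.$$

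(i) *If the starting points are i.i.d. from any law, which may be a point mass, then for all $T\ge3$,*

$$\|\widehat I_T(f)-\mu_\infty(f)\|_{\rm rms}\le C(\gamma_N+e^{-cT})\|f\|_\alpha.$$

(ii) *If $\mu_0$ has a smooth positive density and the starting points are prepared, then*

$$\sup_{T\ge0}\|\widehat I_T(f)-\mathbb Ef(X(T))\|_{\rm rms}\le C\gamma_N\|f\|_\alpha.$$

*The constants depend only on $\alpha$, $s$, $b$, $\sigma$ and, in* (ii), *$\mu_0$.*

PROOF. In both cases $\mu_T$ has a bounded density, so it suffices to treat smooth $f$. We have $\phi_t=f_{T-t}+\mu_\infty(f)$.

Suppose that the density of $\mu_t$ lies in $[\kappa,1/\kappa]$. Then $\kappa_t\ge\kappa$. The Fourier projection $v$ of $h=h_{t,\nu}$ onto $V$ satisfies

$$\|h-v\|^2_{L_2(\mu_t)}\le\kappa^{-1}R^{-2\alpha}\|h\|_\alpha^2,\qquad\|v\|_\infty^2\le n\|h\|_0^2.$$

Since $n\delta(\kappa)$ is negligible, the integrand in Theorem 7 is at most $CR^{-2\alpha}\|\nabla f_{T-t}\|_\alpha^2$. By Lemma 8, all such times together contribute at most $C\gamma_N^2\|f\|_\alpha^2$ to the bound in that theorem.

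For (i), the density of $\mu_t=\mu_{t-1}P_1$ lies between the minimum and the maximum of the kernel of $P_1$ whenever $t\ge1$. For $t<1$ we take $v=0$. Then $T-t\ge2$, so $\|h_{t,\nu}\|_\infty\le Ce^{-cT}\|f\|_0$. Finally,

$$|\widehat I_0(\phi_0)-\mu_\infty(f)|\le\|f_T\|_\infty\le Ce^{-cT}\|f\|_0.$$

This proves (i).

For (ii), apply (i) to the preparing diffusion at time $(\log N)^2\ge3$. The prepared points therefore satisfy

$$\|\widehat I_0(g)-\mu_0(g)\|_{\rm rms}\le C\gamma_N\|g\|_\alpha.\tag{3.1}$$

With $g=f_T$, this bounds $\widehat I_0(\phi_0)-\mathbb Ef(X(T))$ uniformly in $T$. Moreover, the inequalities $c\mu_\infty\le\mu_0\le C\mu_\infty$ are preserved by the semigroup. So the density bounds hold at all times, and Theorem 7 gives the result. $\square$

### 3.3. *Convergence rate for Markov chains.*

Consider a chain on $[0,1]^s$ given by

$$X(t)=\Phi_t(X(t-1),U(t)),\qquad t=1,\dots,T.\tag{3.2}$$

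The maps $\Phi_t$ are Borel, and the inputs $U(t)$ are independent and uniform on $[0,1]^d$. The map $\Phi_1$ generates the initial law and does not depend on its first argument. For uniformity of notation, we give the copies i.i.d. uniform dummy states $X_i(0)$.

We now describe how the inputs for one step are produced from the current states $X_1,\dots,X_N$. Let $p=s+d$ and $E=[0,1]^s\times(\mathbb S^2)^d$. On $E$, consider the diffusion

$$dx=0,\qquad dY^{(j)}=-2Y^{(j)}\,dt+\sqrt2\,Y^{(j)}\times dB^{(j)}\quad(1\le j\le d),\tag{3.3}$$

where each $B^{(j)}$ is three-dimensional. The $Y^{(j)}$ are independent Brownian motions on the unit sphere, generated by its Laplacian. Cutting off the coefficients away from $E$ puts (3.3) in the setting of Section 2.2. If $z_j$ is the third coordinate of $Y^{(j)}$, we put $u_j=(1+z_j)/2$. By Archimedes' theorem, $u_j$ is uniform when $Y^{(j)}$ is.

Next we choose $V$. Let $J=\lceil\log N\rceil$. On an interval, let $\mathcal S_l$ consist of the continuous functions that are polynomials of degree at most $J$ on each of $2^l$ equal cells. On a sphere with coordinates $(y_1,y_2,z)$, let $\mathcal S_l$ consist of the functions

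$$q_0(z)+y_1q_1(z)+y_2q_2(z),$$

where $q_0,q_1,q_2$ are such piecewise polynomials on $[-1,1]$. Let $m$ be the largest integer with $2^m\le\max\{1,N/(\log N)^{3p+1}\}$. We take the sparse grid space [20]

$$V=\sum_{l_1+\dots+l_p\le m}\mathcal S_{l_1}\otimes\dots\otimes\mathcal S_{l_p},$$

and let $a$ be an orthonormal basis of $V$ for the uniform probability measure on $E$. The following lemma is proved in Appendix B.

LEMMA 10. *One can take $n\le K\le CN/(\log N)^2$. Further, fix $0<\eta<1$. For the diffusion* (3.3) *and the terminal function $e_{\mathbf k}(x,u)$ with $\rho(\mathbf k)\le N^{1-\eta}$, we have $\|h_{t,\nu}\|_\infty\le CN$, and*

$$\inf_{v\in V+\mathrm iV}\|h_{t,\nu}-v\|_\infty$$

*is negligible. These bounds are uniform in $\mathbf k$, $t$, $\nu$ and the time horizon.*

Attach i.i.d. uniform points of $(\mathbb S^2)^d$ to $X_1,\dots,X_N$. Run the coupled copies of (3.3), with fresh randomness, for time $\tau=(\log N)^2$. Let $U_i\in[0,1]^d$ be the final value of $u$ for copy $i$, and use it as the input to (3.2). This rule depends only on $N$, $s$ and $d$.

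LEMMA 11. *Each $U_i$ is uniform and independent of everything generated before the step. Suppose that the $X_i$ are subindependent, with a marginal density in $[\kappa,1/\kappa]$. Then the pairs $(X_i,U_i)$ are subindependent. Moreover, put $\bar g(x)=\int g(x,u)\,du$ and*

$$\xi(g)=\frac1N\sum_{i=1}^N\big(g(X_i,U_i)-\bar g(X_i)\big).$$

*For all $\alpha,\varepsilon>0$, we have $\mathbb E|\xi(g)|^2\le CN^{-2\alpha-1+\varepsilon}\|g\|_{\alpha,\square}^2$, with $C=C(\alpha,\varepsilon,\kappa,s,d)$.*

PROOF. The spherical components of copy $i$ are determined by their uniform starting point and by $B_i$. These two are independent of each other and, jointly, of the past. Since (3.3) preserves the uniform law, the first assertion follows. Subindependence follows from Lemma 4 and Proposition 5. Lemma 4(iii), applied to $g-\bar g$, then gives

$$\mathbb E|\xi(g)|^2\le\frac2{\kappa N}\|g\|^2_{L_2([0,1]^p)}.\tag{3.4}$$

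Let $\eta=\min\{1/2,\varepsilon/(2\alpha)\}$ and $L=N^{1-\eta}$. For $\rho(\mathbf k)\le L$, use the notation of Theorem 7 for the auxiliary diffusion to write

$$\xi(e_{\mathbf k})=\big[\widehat I_\tau(e_{\mathbf k})-\widehat I_0(\phi_0)\big]+\widehat I_0(\phi_0-\bar e_{\mathbf k}).$$

Here $\kappa_t\ge\kappa$ at all times. By Theorem 7 and Lemma 10, the first term is negligible in root mean square. The Laplacian of $(\mathbb S^2)^d$ has spectral gap 2, so the second term has root mean square at most $e^{-2\tau}$. Thus $\max_{\rho(\mathbf k)\le L}\|\xi(e_{\mathbf k})\|_{\rm rms}$ is negligible.

Now let $g=\sum c_{\mathbf k}e_{\mathbf k}$ with $\sum\rho(\mathbf k)^{2\alpha}|c_{\mathbf k}|^2\le1$. There are at most $(2L)^p$ terms with $\rho(\mathbf k)\le L$, so their total contribution is negligible. By Parseval's identity on $[0,2]^p$, the remaining sum has squared $L_2([0,1]^p)$ norm at most $2^pL^{-2\alpha}$. Apply (3.4) to it. $\square$

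THEOREM 12. *Suppose that $X(1),\dots,X(T-1)$ in* (3.2) *have densities in $[\kappa,1/\kappa]$, where $0<\kappa\le1$, and that $f(X(T))$ is integrable. Put*

$$\phi_t(x)=\mathbb E[f(X(T))\mid X(t)=x],\qquad g_t(x,u)=\phi_t(\Phi_t(x,u))-c_t,$$

*with arbitrary constants $c_t$. Then each coupled chain is an exact copy of $X$, and for all $\alpha,\varepsilon>0$,*

$$\operatorname{Var}[\widehat I_T(f)]\le CN^{-2\alpha-1+\varepsilon}\sum_{t=1}^T\|g_t\|_{\alpha,\square}^2.$$

*The constant depends only on $\alpha,\varepsilon,\kappa,s,d$. In particular, it does not depend on $T$.*

PROOF. By Lemma 11, the successive inputs of each copy are independent and uniform. By the same lemma, Lemma 4(ii) and induction, the states are subindependent before every step.

Put $\phi_0=\mathbb Ef(X(T))$. Then $\bar g_t=\phi_{t-1}-c_t$, and so

$$\widehat I_T(f)-\mathbb Ef(X(T))=\sum_{t=1}^T\big(\widehat I_t(\phi_t)-\widehat I_{t-1}(\phi_{t-1})\big)=\sum_{t=1}^T\xi_t(g_t),$$

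where $\xi_t$ is the functional of Lemma 11 at step $t$. Each input is uniform given the past, so the summands are martingale differences. Their variances add, and Lemma 11 bounds each of them. $\square$

For $T=1$ and $\Phi_1(x,u)=u$, this is the rate of [8], for every $N$ and with one rule for all $\alpha$. The next corollary contains Example 2.

COROLLARY 13. *Let a time-homogeneous chain on $[0,1]^s$ start at a fixed point. Suppose that its transition density is smooth and positive on $[0,1]^{2s}$, and that its update $\Phi$ is smooth on $[0,1]^{s+d}$. Then $\sup_T\operatorname{Var}[\widehat I_T(f)]$ is negligible for every smooth $f$.*

PROOF. The marginal densities lie between the minimum and the maximum of the transition density. Let $P$ be the transition operator and $\mu_\infty$ the invariant law. Doeblin's theorem gives $\|P^jf-\mu_\infty(f)\|_\infty\le Ce^{-cj}$. Since $P$ is bounded from $L_\infty$ to $C^\ell$, the same decay holds in every $C^\ell$.

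Take $c_t=\mu_\infty(f)$. The chain rule gives $\|g_t\|_{\alpha,\square}\le C_\alpha e^{-c(T-t)}$ for every $\alpha$. Now apply Theorem 12. $\square$

### 3.4. *Mean field systems.*

Let $\mathsf b:\mathbb T^s\times\mathbb T^s\to\mathbb R^s$ and $\sigma$ be smooth. Here $\sigma$ may be degenerate. Consider the particle system

$$dX_i=\frac1N\sum_{j=1}^N\mathsf b(X_i,X_j)\,dt+\sigma(X_i)\,dB_i,$$

with $dB=\Sigma(\mathbf X)\,dW$ and the space $V$ of Section 3.2. Let $\mu_t$ be the law of the corresponding McKean–Vlasov process, whose drift is $b(t,x)=\int\mathsf b(x,y)\,\mu_t(dy)$; see [22]. Let $\bar X_i$ solve (2.1) with this drift, with the same $B_i$ and with $\bar X_i(0)=X_i(0)$. Each $\bar X_i$ is an exact copy of the limiting process.

THEOREM 14. *Let $\mu_0$ have a smooth positive density, and let the starting points be prepared. For each fixed $T$ and each smooth $f$, the quantities*

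$$\mathbb E\max_{i\le N}\sup_{t\le T}\operatorname{dist}(X_i(t),\bar X_i(t))^2\qquad\text{and}\qquad\sup_{t\le T}\mathbb E|\widehat I_t(f)-\mu_t(f)|^2$$

*are negligible.*

PROOF. We first bound $\mu_t$ from below. Let $\phi$ solve the backward equation on $[0,t]$ with a smooth terminal function $g\ge0$. Integration by parts gives $|\frac d{dt'}\int\phi_{t'}\,dx|\le C\int\phi_{t'}\,dx$. Hence

$$\mu_t(g)=\mu_0(\phi_0)\ge\kappa\int g\,dx,\qquad\kappa=e^{-CT}\min p_0.$$

Proposition 5 allows any admissible noise, so it applies to $\bar{\mathbf X}$. Lemma 6 therefore gives $\mathbb P[\lambda(\bar{\mathbf X}(t))<9K]\le\delta(\kappa)$ for $t\le T$.

Lift the processes to $\mathbb R^s$ and put $Z_i=X_i-\bar X_i$. Let $\zeta$ be the first time at which $\max_i|Z_i|=1/(4\pi N^2)$, and put

$$\Delta(t)=\frac1N\sum_i\mathbb E\sup_{t'\le t\wedge\zeta}|Z_i(t')|^2.$$

The map $a$ has Lipschitz constant at most $2\pi R\sqrt K$, and $R\le N$. Consequently,

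$$|\lambda(\mathbf X(t))-\lambda(\bar{\mathbf X}(t))|\le4\pi NRK\max_i|Z_i(t)|\le K\qquad(t\le\zeta).\tag{3.5}$$

Fix $r$. For smooth $g$, let $\mathcal E_t(g)=N^{-1}\sum_ig(\bar X_i(t))-\mu_t(g)$. We claim that, for some $\ell=\ell(r,s)$ and all $t\le T$,

$$\mathbb E\big[\mathcal E_t(g)^2\,1_{t\le\zeta}\big]\le C\|g\|_{C^\ell}^2\big(N^{-r}+\Delta(t)\big).\tag{3.6}$$

Let $\phi$ be the backward solution with terminal function $g$ at time $t$. Then $M(t')=N^{-1}\sum_i\phi_{t'}(\bar X_i(t'))-\mu_t(g)$ is a martingale ending at $\mathcal E_t(g)$. The left-hand side of (3.6) is at most

$$\mathbb EM(t\wedge\zeta)^2=\mathbb EM(0)^2+\frac1{N^2}\,\mathbb E\int_0^{t\wedge\zeta}\sum_\nu\bar{\mathbf h}^\top\Gamma(\mathbf X(t'))\,\bar{\mathbf h}\,dt',$$

where $h=h_{t',\nu}$ and $\bar{\mathbf h}=(h(\bar X_i(t')))_i$. The first term is bounded by (3.1) with a large $\alpha$.

For the second term, let $v$ be the Fourier projection of $h$ onto $V$. For large $\ell$, the decay of the Fourier coefficients gives $\|h-v\|_\infty^2\le CN^{-r}\|g\|^2_{C^\ell}$. If $\lambda(\bar{\mathbf X}(t'))\ge9K$, then (3.5) and Lemma 1 show that $\Gamma(\mathbf X(t'))$ annihilates $(v(X_i(t')))_i$. In that case,

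$$\bar{\mathbf h}^\top\Gamma\bar{\mathbf h}\le2\sum_i|h(\bar X_i)-v(X_i)|^2\le C\|h\|_{C^1}^2\sum_i|Z_i|^2+4N\|h-v\|_\infty^2.$$

The remaining event has probability at most $\delta(\kappa)$, and on it the quadratic form is at most $2N\|h\|_\infty^2$. This proves (3.6).

By the Sobolev inequality in the variable $x$,

$$\sup_x|\mathcal E_t(\mathsf b(x,\cdot))|^2\le C\sum_{|\beta|\le s}\int_{\mathbb T^s}|\mathcal E_t(\partial_x^\beta\mathsf b(x,\cdot))|^2\,dx.$$

The drifts of $X_i$ and $\bar X_i$ differ by at most

$$C|Z_i|+\frac CN\sum_j|Z_j|+\sup_x|\mathcal E_t(\mathsf b(x,\cdot))|.$$

Each $B_i$ is a Brownian motion and $\sigma$ is Lipschitz. Doob's inequality and (3.6) therefore give

$$\Delta(t)\le C\int_0^t\big(\Delta(t')+N^{-r}\big)\,dt'.$$

By Gronwall's lemma, $\Delta(T)\le CN^{-r}$. Markov's inequality then gives $\mathbb P[\zeta\le T]\le CN^{5-r}$.

The torus is bounded, so the first quantity in the theorem is at most $N\Delta(T)+C\,\mathbb P[\zeta\le T]$. By (3.6), the second is at most $C(N^{-r}+\Delta(T)+\mathbb P[\zeta\le T])$. Since $r$ was arbitrary, both are negligible. $\square$

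### 3.5. *Lower bounds.*

Part (i) below is a special case of the classical lower bound [1]. We include a short proof that covers all real $\alpha>0$.

PROPOSITION 15. (i) *Let $\mu$ have a density at most $1/\kappa$ on $\mathbb T^s$. For any random points $X_1,\dots,X_N$, there is an $f$ with $\|f\|_\alpha\le1$ whose average estimates $\mu(f)$ with an RMSE of at least $cN^{-\alpha-1/2}$.*

(ii) *Let $\alpha\in\mathbb N$ and let $X_1,\dots,X_N$ be standard normal, with any joint law. There is an $f$ with $\|f\|_{C^\alpha(\mathbb R)}\le1$ whose average has an RMSE of at least $cN^{-1}(\log N)^{-\alpha/2}$.*

PROOF. (i) Let $\chi_k(x)=e^{2\pi\mathrm ikx_1}$ and $L=\lceil4N/\kappa\rceil$. The Fejér kernel is nonnegative and equals $L$ at zero. Hence, for every configuration,

$$\sum_{|k|<L}\Big(1-\frac{|k|}L\Big)\Big|\frac1N\sum_i\chi_k(X_i)\Big|^2\ge\frac LN\ge\frac4\kappa.$$

Parseval's identity gives $\sum_k|\mu(\chi_k)|^2\le1/\kappa$. By the triangle inequality in $\ell_2$, the squared errors for $|k|<L$ add up to at least $1/\kappa$. Some $\chi_k$ therefore has mean square error at least $1/(2L\kappa)$. Take its real or imaginary part and divide by $L^\alpha$.

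(ii) Choose $z$ with $\mathbb P[X_1>z]=1/(2N)$, so that $1\le z\le C\sqrt{\log N}$. Let $\psi\ge0$ be a nonzero smooth function supported in $[0,1]$ with $\|\psi\|_{C^\alpha}\le1$, and put $f(x)=z^{-\alpha}\psi(z(x-z))$. The normal density changes by a bounded factor on $[z,z+1/z]$. Mills' inequality thus gives $\mathbb Ef(X_1)\ge cz^{-\alpha}/N$. With probability at least $1/2$, no point exceeds $z$, and the average is then zero. $\square$

Part (i) shows that the exponent in Theorem 9 cannot be improved. Taking $T=1$ shows the same for Theorem 12. Part (ii) shows that Theorem 9 has no analogue on the line for classes defined by bounded derivatives, even for Brownian motion.

## 4. Discussion.

Dick [8] closed by asking whether higher order scrambling could lead to new methods of variance reduction. Digit interlacing does not appear in our construction. What we keep is the pattern of gain coefficients that it produces, and this pattern can be maintained along the evolution of a Markov process.

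The result is an antithetic method with the accuracy of a control variate method. The space $V$ acts as a space of control variates for the martingale integrand $\sigma^\top\nabla\phi_t$, although $\phi_t$ is never computed and no integral against $\mu_t$ is needed. The method is also safe when the smoothness or density assumptions fail. By Proposition 5 and Lemma 4(iii), from a subindependent start its variance is at most twice that of independent sampling, for every square integrable function of the state.

The theorems concern the number of paths. One evaluation of (1.2) by dense linear algebra takes of order $N^3$ operations, and (2.3) has to be discretized in practice. We have not analyzed that discretization or carried out numerical experiments, and we make no claim about running time. A local version of (1.1), with small blocks of neighboring copies, would be the natural candidate for a practical method.

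The higher order bounds apply to functions of the state at one time, and hence to sums of such functions. They do not cover general functionals of the path. The smoothness required of $g_t$ in Theorem 12 also fails for the usual accept–reject update of a Metropolis sampler. These two extensions remain open, as does the optimal power of $\log N$ in Theorem 9.

## APPENDIX A: PROOF OF LEMMA 8

The kernel of $P_1$ is smooth and positive. So $P_1$ is bounded from $L_2$ to every $C^\ell$, and Doeblin's theorem gives $\|P_tg-\mu_\infty(g)\|_\infty\le Ce^{-ct}\|g\|_\infty$. For $t\ge2$, write

$$f_t=P_1P_{t-2}\big(P_1f-\mu_\infty(f)\big).$$

This proves the bound in $C^\ell$. Taking $\ell$ large, it also settles the range $t\ge2$ in the other estimate.

For $t\le2$ we use an energy estimate in an equivalent norm. For $0<\eta\le1$, let $\Lambda$ be the Fourier multiplier with symbol

$$\omega(\mathbf k)=\prod_j(1+\eta|k_j|)^\alpha.$$

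The ratio $\omega(\mathbf k)/\omega(\mathbf k-\mathbf l)$ lies between $1/\omega(\mathbf l)$ and $\omega(\mathbf l)$. Hence

$$|\omega(\mathbf k)-\omega(\mathbf k-\mathbf l)|\le(\omega(\mathbf l)-1)\,\omega(\mathbf k-\mathbf l).$$

For smooth $\psi$, Young's inequality gives

$$\|\Lambda(\psi g)-\psi\Lambda g\|_0\le\Big(\sum_{\mathbf l}|\widehat\psi(\mathbf l)|(\omega(\mathbf l)-1)\Big)\|\Lambda g\|_0.\tag{A.1}$$

With $\eta=1$, this proves the assertion about multiplication. By dominated convergence, the factor in parentheses tends to zero with $\eta$.

Write the generator as $\nabla\cdot(S\nabla)+\tilde b\cdot\nabla$, where $S=\sigma\sigma^\top/2\succeq\theta I$ with $\theta>0$, and $\tilde b$ is smooth. Then

$$\frac12\frac d{dt}\|\Lambda f_t\|_0^2=-\langle\Lambda(S\nabla f_t),\nabla\Lambda f_t\rangle+\langle\Lambda(\tilde b\cdot\nabla f_t),\Lambda f_t\rangle.$$

By (A.1), we can fix $\eta$ so small that the first term is at most $-\frac\theta2\|\nabla\Lambda f_t\|_0^2$. The second term is at most $C\|\nabla\Lambda f_t\|_0\|\Lambda f_t\|_0$. Thus

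$$\frac12\frac d{dt}\|\Lambda f_t\|_0^2+\frac\theta4\|\nabla\Lambda f_t\|_0^2\le C\|\Lambda f_t\|_0^2.$$

Apply Gronwall's lemma on $[0,2]$ and integrate. Since $\|\Lambda\cdot\|_0$ is equivalent to $\|\cdot\|_\alpha$ and $\|f_0\|_\alpha\le C\|f\|_\alpha$, the lemma follows. $\square$

## APPENDIX B: PROOF OF LEMMA 10

*The bound on $K$.* Let $\psi$ be a polynomial of degree at most $j$ on an interval. Expansion in Legendre polynomials gives $\sup\psi^2\le(j+1)^2\operatorname{avg}\psi^2$, and hence $\sup|\psi|\le(j+1)^2\operatorname{avg}|\psi|$.

For $v=q_0+y_1q_1+y_2q_2\in\mathcal S_l$ on the sphere, the mean of $v^2$ over the circle at height $z$ is

$$\psi(z)=q_0^2+\tfrac12(1-z^2)(q_1^2+q_2^2).$$

The Cauchy–Schwarz inequality gives $v^2\le3\psi(z)$. Also, $\psi$ is a nonnegative polynomial of degree at most $2J+2$ on each of the $2^l$ cells. So on the sphere, and likewise on the interval,

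$$\|v\|_\infty^2\le3(2J+3)^2\,2^l\,\|v\|_{L_2}^2\qquad(v\in\mathcal S_l).$$

Let $\mathcal W_l$ be the orthogonal complement of $\mathcal S_{l-1}$ in $\mathcal S_l$, with $\mathcal S_{-1}=\{0\}$. By the last inequality, the squares of an orthonormal basis of $\mathcal W_l$ add up to at most $3(2J+3)^22^l$ at each point. Write $|\mathbf l|=l_1+\dots+l_p$. The space $V$ is the orthogonal sum of the spaces $\bigotimes_j\mathcal W_{l_j}$ with $|\mathbf l|\le m$. Therefore

$$|a|^2\le K:=3^p(2J+3)^{2p}\sum_{|\mathbf l|\le m}2^{|\mathbf l|}\le C(\log N)^{3p-1}2^m\le\frac{CN}{(\log N)^2}.$$

Integrating over $E$ gives $n\le K$.

*Derivatives of the backward solution.* On functions of the height, the Laplacian of the sphere acts as $(1-z^2)\partial_z^2-2z\partial_z$. Let $H_t$ be the corresponding semigroup. It maps polynomials to polynomials without raising the degree. For a real polynomial $\psi$, the function $g=\partial_z^\beta H_t\psi$ solves

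$$\partial_tg=(1-z^2)g''-2(\beta+1)zg'-\beta(\beta+1)g.$$

The right-hand side is nonpositive at a nonnegative maximum of $g$ over $[-1,1]$. This includes the endpoints, where $1-z^2=0$ and $zg'\ge0$. The maximum principle, applied to $\pm g$, gives

$$\|(H_t\psi)^{(\beta)}\|_\infty\le\|\psi^{(\beta)}\|_\infty\qquad(\beta\ge0).\tag{B.1}$$

Considering $\operatorname{Re}(e^{\mathrm i\theta}\psi)$ extends this to complex polynomials. Taylor approximation extends it to exponentials.

The terminal function $e_{\mathbf k}$ is a product over the $p$ factors of $E$, and so is its backward solution. The martingale part of a height is $\sqrt2(y_1\,dB^2-y_2\,dB^1)$. Hence each nonzero $h_{t,\nu}$ has the form

$$h_{t,\nu}=\pm\sqrt2\,y\prod_{j=1}^p\psi_j.$$

Here $y$ is a horizontal coordinate of one sphere, and $\psi_j$ is a function of the $j$th interval coordinate or height. Exactly one factor has been differentiated. By (B.1),

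$$\|\psi_j^{(\beta)}\|_\infty\le\big(\pi(1+|k_j|)\big)^{\beta+1}\qquad(\beta\ge0).\tag{B.2}$$

In particular, $\|h_{t,\nu}\|_\infty\le C\rho(\mathbf k)\le CN$.

*Approximation.* Fix an integer $\beta\ge1$, and let $N$ be so large that $J\ge\beta$. Let $\mathcal I_l$ be piecewise interpolation of degree $\beta$ on $2^l$ equal cells, at equidistant nodes that include the endpoints of each cell. Put $\mathcal I_{-1}=0$. Taylor's formula gives $\|\psi-\mathcal I_l\psi\|_\infty\le C_\beta2^{-\beta l}\|\psi^{(\beta)}\|_\infty$. With (B.2), this yields

$$\|(\mathcal I_l-\mathcal I_{l-1})\psi_j\|_\infty\le C_\beta2^{-\beta l}(1+|k_j|)^{\beta+1}\qquad(l\ge0).$$

The function

$$v=\pm\sqrt2\,y\sum_{|\mathbf l|\le m}\prod_{j=1}^p(\mathcal I_{l_j}-\mathcal I_{l_j-1})\psi_j$$

belongs to $V+\mathrm iV$, and the same sum over all $\mathbf l$ equals $h_{t,\nu}$. Therefore

$$\|h_{t,\nu}-v\|_\infty\le C\rho(\mathbf k)^{\beta+1}\sum_{|\mathbf l|>m}2^{-\beta|\mathbf l|}\le CN^{(1-\eta)(\beta+1)}(m+1)^{p-1}2^{-\beta m}.$$

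Since $2^m\ge\frac12N/(\log N)^{3p+1}$, the right-hand side is at most $CN^{1-\eta\beta}$ times a power of $\log N$ that depends only on $\beta$ and $p$. As $\beta$ was arbitrary, the distance from $V+\mathrm iV$ is negligible. $\square$
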